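# How good can coarse decision making be? A sharp bound for categorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Al-Najjar and Pai model a decision maker who groups observables into categories to avoid overfitting, and who judges the result by its worst-case regret. We determine how small this regret can be, over all finite decision problems, as a fraction of the minimax regret without data. Suppose $N$ observables are divided into $K$ equal categories, there are $t$ observations, and both $K$ and $t/K$ tend to infinity. The best fraction is then a staircase: it tends to $1/\lceil c\rceil$ when $\log(t/K)/\log(N/K)$ tends to a non-integer $c$. We also find the exact shape of each transition between steps and, on each step, the exact frontier between fit and overfit. Finally, we construct problems with many outcomes in which categorization is asymptotically minimax among all procedures, while unrestricted empirical maximization is worse than ignoring the data. In these problems the optimal number of categories is asymptotically proportional to the sample size and inversely proportional to the stakes.

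*JEL classification:* C44; D81; D83

*Keywords:* Coarse decision making; Categorization; Overfitting; Minimax regret

## 1. Introduction

People often treat many different situations alike. Al-Najjar and Pai [1] explain this as a response to limited data. Their decision maker first commits to a set of decision rules, called a frame, and then uses the rule in it that did best in her sample. Her objective is worst-case regret. This has two sources: the frame may contain no good rule, and the sample may point to the wrong one.

Their results concern the second source. They bound the number of categories compatible with a given tolerance for overfitting, and set fit aside because it depends on the decision problem. This leaves open whether categorization can do well by the decision maker's own objective. The standard examples are discouraging. With two outcomes or two actions, pooling even two observables is no better in the worst case than discarding the sample. For binary treatment choice, Stoye [18] shows that minimax regret is attained without any pooling.

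This paper finds the best that categorization can do in any finite decision problem. We measure regret against $r$, the minimax regret of a decision maker who has no data.

Our first finding is that the best guarantee falls in steps. Suppose there are $K$ categories of $m$ observables each, and $t$ observations. If $m^{J-1}\ll t/K\ll m^J$ for a fixed positive integer $J$, then worst-case regret is asymptotically at least $r/J$ in every problem, and some problems attain this. With $N$ observables and $\sqrt N$ categories, for instance, the best guarantee is $r/2$ throughout $N\ll t\ll N^{3/2}$ and $r/3$ throughout $N^{3/2}\ll t\ll N^2$. Proposition 2 gives a single asymptotic formula, covering the transitions as well, whenever $K$ and $t/K$ tend to infinity.

Second, the trade-off between fit and overfit has an exact form. On the $J$th step, $J$ times the worst-case loss of fit plus the overfit is asymptotically at least $r$, and every point of this line can be approached.

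Third, the comparative statics proposed in [1] can be derived from the regret objective itself. We construct a family of problems, with many outcomes and high stakes, in which the optimal number of categories is asymptotically proportional to the sample size and inversely proportional to the stakes. Over an explicit range of parameters this categorization is asymptotically minimax among all procedures. Yet merging two such categorizations can be worse than having no data.

Section 5.1 discusses earlier work. All proofs are in the appendices.

## 2. The setting

We use the setting of [1]. There is a set $X$ of $N$ observables. A *decision problem* consists of a finite set of outcomes $Y$, a finite set of actions $A$ and a payoff function $u:Y\times A\to\mathbb R$. A *decision rule* is a map $f:X\to A$, and $\mathbf F$ is the set of all rules.

An *environment* is a distribution $P$ on $X\times Y$. Write $E_Pf=E_Pu(y,f(x))$, and let $f_P^\star$ maximize this over $\mathbf F$. The decision maker sees a sample $s^t$ of $t$ independent draws from $P$, with empirical distribution $\nu$.

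The following problems will turn out to be the most favorable to categorization.

**Example 1** *(Ranking).* The outcome is one of $d$ items. An action is a ranking $\sigma$ of the items, where $\sigma(y)$ is the position of $y$. For weights $w_s\ge0$,
$$u(y,\sigma)=\sum_{s=1}^{d-1}w_s\,\mathbf 1\{\sigma(y)\le s\}.$$
For instance, $x$ describes a customer, $y$ is the product he wants, and the seller earns more the earlier she displays it.

## 3. The decision procedure

### 3.1. Frames, fit and overfit

A *procedure* $\psi$ maps samples to rules, possibly at random. Its worst-case regret, and the minimax regret, are
$$W(\psi)=\sup_P\mathbb E\big[E_Pf_P^\star-E_P\psi(s^t)\big],\qquad R_t=\inf_\psi W(\psi).$$

Given a frame $\mathcal F\subseteq\mathbf F$, the frequentist procedure of [1] selects a maximizer of $E_\nu f$ over $\mathcal F$. Its worst-case regret is denoted $V(\mathcal F)$. All our results hold however ties are broken. The *misfit* and the *overfit* of the frame are
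$$M(\mathcal F)=\sup_P\Big(E_Pf_P^\star-\max_{f\in\mathcal F}E_Pf\Big),\qquad
\Delta_t(\mathcal F)=\sup_P\mathbb E\max_{f\in\mathcal F}|E_\nu f-E_Pf|.$$

### 3.2. The no-data benchmark

Let $r=R_0$ be the minimax regret without data. It is also the largest value that perfect foresight of the outcome can have (Appendix A). We assume $r>0$.

The ratio $V(\mathcal F)/r$ does not depend on the units of payoff. It is below one exactly when the frame gives a better guarantee than can be had without the sample.

## 4. Categorization

A *categorization* $\kappa$ partitions $X$ into $K$ nonempty categories. The frame $\mathcal F_\kappa$ consists of the rules that are constant on each category. We write $m$ for the size of the largest category, so $m\ge N/K$.

A classical argument from approximate convexity shows why categorization fails in small problems.

**Observation 1.** *If $\min\{|Y|,|A|\}\le m^J$ for a positive integer $J$, then $M(\mathcal F_\kappa)\ge r/J$.*

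The case $J=1$ covers the binary problems mentioned in the introduction. The observation says nothing once $Y$ and $A$ may be arbitrarily large.

### 4.1. How well can categories do?

The sample size imposes a limit that is independent of $Y$, $A$ and the range of payoffs.

**Proposition 1.** *Fix a decision problem, a categorization and a positive integer $J$, and let $\lambda=t/(Nm^{J-1})$. Then*
$$(J-1)\,M(\mathcal F_\kappa)+R_t\ \ge\ (1-\lambda)\,r, \tag{1}$$
$$J\,M(\mathcal F_\kappa)+\Delta_t(\mathcal F_\kappa)\ \ge\ (1-\lambda)\,r. \tag{2}$$
*In particular, every procedure with values in $\mathcal F_\kappa$ has worst-case regret at least $(1-\lambda)r/J$.*

To see the idea, suppose that each observable draws its outcome from an urn of $s$ balls. Pooling $m$ observables replaces this urn by one of $ms$ balls. If pooling is always cheap, then knowing the contents of an urn of $m^{J-1}$ balls is almost as valuable as knowing the outcome. But when $t\ll Nm^{J-1}$ no procedure can learn those contents. So a problem in which pooling is very cheap is one in which learning is hard.

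Our main result determines the best possible bound. For $K$ categories of exactly $m\ge2$ observables each, define
$$\rho(m,K,t)=\inf_{(Y,A,u)}\frac{V(\mathcal F_\kappa)}{r}.$$
For a positive integer $J$ and $\lambda>0$, let $z$ be the largest number in $(0,1]$ with $z(J+1-e^{-z})\le\lambda$, and put
$$g_J(\lambda)=\frac1{J+1}\left(1+\frac{ze^{-z}}{\lambda}\right). \tag{3}$$
Thus $g_J(\lambda)=1/(J+1-e^{-z})$ for $\lambda\le J+1-1/e$, and $g_J(\lambda)=(1+1/(e\lambda))/(J+1)$ for larger $\lambda$. As $\lambda$ runs from $0$ to $\infty$, this function decreases from $1/J$ to $1/(J+1)$.

**Proposition 2.** *Let $K\to\infty$ and $t/K\to\infty$, with $m\ge2$ varying arbitrarily. Let $J$ be a positive integer nearest to $\log_m(t/K)$, and let $\lambda=t/(Km^J)$. Then*
$$\rho(m,K,t)=(1+o(1))\,g_J(\lambda).$$
*The lower bound holds for every procedure with values in $\mathcal F_\kappa$. The upper bound is achieved by the frequentist procedure in ranking problems.*

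**Corollary 1.** *In the setting of Proposition 2, suppose that $\log(t/K)/\log(N/K)\to c$. If $c$ is finite and not an integer, then $\rho\to1/\lceil c\rceil$. If $c=\infty$, then $\rho\sim\log(N/K)/\log(t/K)$.*

In a transition, nature combines the two sources of regret. She puts probability $1-z/\lambda$ on a vanishing fraction of the categories, where data are relatively plentiful but regret remains. The other categories are left short of data.

### 4.2. How does fit trade off against overfit?

On each step of the staircase, inequality (2) is the exact frontier.

**Proposition 3.** *Fix a positive integer $J$ and $\beta\in(0,1/J]$. Consider $K$ categories of $m$ observables each, with $t/(Km^{J-1})\to\infty$ and $t/(Km^J)\to0$. There are ranking problems in which*
$$\frac{M(\mathcal F_\kappa)}r\to\beta,\qquad \frac{\Delta_t(\mathcal F_\kappa)}r\to1-J\beta.$$
*For $\beta=1/J$, these problems also satisfy $V(\mathcal F_\kappa)\sim R_t\sim r/J$.*

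A decision maker who insists on negligible overfit must therefore accept a misfit of about $r/J$. In some problems, no procedure can offer her a better guarantee.

### 4.3. Categorization when stakes are high

Proposition 3 shows that categories can be as good as any procedure. We now show that a frequentist may need them, and find how many she should use.

**Example 2** *(Ranking with a risky supplier).* There are $d$ items and a set $Z$ of $\lfloor e^d\rfloor$ suppliers. Put $\eta=e^{-\sqrt d}$. An action $(\sigma,\zeta)$ is a ranking of the items together with a supplier. An outcome $(i,S,T)$ specifies:

- the item $i$ that is needed;
- a set $S\subseteq Z$ of at most $\eta|Z|$ suppliers who offer a discount;
- the subset $T\subseteq S$ of those who default.

The payoff is
$$u=-\ln\sigma(i)+\eta\,\mathbf 1\{\zeta\in S\}-\theta\,\mathbf 1\{\zeta\in T\}.$$

The loss $\theta$ from a default measures the stakes. It scales only one part of the payoff, since multiplying all payoffs by a constant cannot change which frame minimizes $V$.

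Overfitting can also be countered by ruling out actions, so we enlarge the class of frames. A *categorization with menus* assigns a nonempty set $B_k\subseteq A$ to each category $k$. Its frame consists of all rules in $\mathcal F_\kappa$ whose action on category $k$ lies in $B_k$. The class includes every $\mathcal F_\kappa$, the unrestricted frame $\mathbf F$, and every frame that restricts actions observable by observable.

Put $K^*=t/(\theta d)$ and $m^*=N/K^*$. We let $d\to\infty$ with
$$\frac{\theta}{\ln d}\to\infty,\qquad K^*\to\infty,\qquad m^*\to\infty,\qquad \frac{m^*}d\to0,\qquad \ln t=o(\sqrt d). \tag{4}$$

**Proposition 4.** *In Example 2, under (4), we have $r=\ln d+O(1)$, and the following hold.*

1. *The minimum of $V$ over categorizations with menus is $\ln m^*+1+o(1)$. This value is achieved by $\mathcal F_\kappa$ for any $\kappa$ with $\lceil K^*\rceil$ categories whose sizes differ by at most one. Every categorization with menus that comes within $o(1)$ of the minimum has*
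$$K=(1+o(1))\,\frac{t}{\theta d}.$$
2. *For large $d$, every categorization with menus that has at least $t/d$ categories satisfies $V\ge\theta/2$.*
3. *If also $\ln\theta=o(\ln m^*)$, then the optimal frames in part 1 satisfy $V\sim R_t$, while $V(\mathbf F)/r\to\infty$.*

For example, take $t=d^4$, $N=\lceil d^3e^{\sqrt{\ln d}}\rceil$, and any $\theta$ between $(\ln d)^2$ and $(\ln d)^{10}$. The best categorization has about $d^3/\theta$ categories. Its worst-case regret is asymptotic to $\sqrt{\ln d}$, which no procedure improves to first order. Ignoring the data gives about $\ln d$, and the unrestricted frame gives at least $(\ln d)^2/2$.

### 4.4. Merging categories

Al-Najjar and Pai [1, Proposition 3] show that the common refinement of two categorizations can do worse than one of them. In their example the other is already the finest partition. Here both can be asymptotically minimax.

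**Corollary 2.** *Under the assumptions of Proposition 4(3), suppose that $m^*\le K^*$. There are categorizations $\kappa_1,\kappa_2$ with $V(\mathcal F_{\kappa_1})\sim V(\mathcal F_{\kappa_2})\sim R_t$ whose common refinement satisfies $V(\mathcal F_{\kappa_1\vee\kappa_2})/r\to\infty$.*

So there is an environment in which the merged frame earns less than either original frame, and less than the minimax no-data lottery.

### 4.5. Does it help to choose among categorizations?

The decision maker might keep a list of categorizations and let the data select one, say by cross-validation. Even an exponentially long list does not lower the steps.

**Proposition 5.** *Fix a positive integer $J$ and a constant $C>0$. Suppose that $N/K\to\infty$ and $t/K=o((N/K)^J)$. Consider a list of at most $e^{CK}$ categorizations, each with at most $K$ categories. Every procedure with values in the union of their frames has worst-case regret at least $(1-o(1))\,r/J$, uniformly over decision problems.*

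## 5. Discussion and conclusion

Categorization can be justified by the worst-case objective of [1], and Proposition 2 says how strong that justification can be. Observation 1 and Proposition 1 identify what it takes. For regret to be a small fraction of $r$, there must be many outcomes and actions, and the observations per category must be a high power of the category size. When observables greatly outnumber observations, (1) with $J=1$ shows that no procedure improves appreciably on $r$.

### 5.1. Related literatures

*Minimax regret and pooling.* Manski [12] bounds the regret of empirical success rules that coarsen covariates, separating approximation error from estimation error. Stoye [18] obtains the no-pooling result for binary treatments; see Opocher [15] for a recent survey. Kontorovich and Pinelis [11] give exact minimax bounds for binary classification. These results concern two actions. We know of no earlier bound for categorization that is sharp over all payoff functions. Proposition 4 is compatible with Stoye's conclusion, because its optimality is asymptotic and its negative part concerns the frequentist procedure.

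*Optimal categorization.* Mohlin [13] and Daskalova and Vriend [7] derive coarse categories from the trade-off between bias and variance at a given distribution. We take the worst case over all distributions. Montiel Olea et al. [14] study partitions chosen freely after the data are seen.

*Approximate convexity.* Observation 1 is a form of the Hyers–Ulam stability theorem [10], and we do not claim it as new. Entropy-like examples appear in Casini and Papini [6], and the best constants are due to Dilworth, Howard and Roberts [9]. The idea of iterating an $m$-point Jensen inequality comes from this literature, where the bounds depend on dimension. Ours depend on sample size.

*Statistical learning.* Our urns adapt the no-free-lunch construction [8, Ch. 7]. They also use an idea of Shalev-Shwartz et al. [17], who apply a learning rule to an empirical distribution in order to control the empirical optimum. The split between heavy and light categories parallels the extremal distributions for the missing mass [4]. The logarithm of rank is a familiar proxy for entropy [2], and Paninski [16] obtains a related logarithmic minimax risk for large alphabets. The suppliers in Example 2 use a coupon-collector effect known to mislead empirical maximization [3].

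### 5.2. Scope of the results

The problems that attain the bounds vary with the parameters, and a particular problem may be much less favorable. The transition formula assumes equal categories and $K\to\infty$, whereas Proposition 1 assumes neither. Proposition 4 does not exclude other good frames, such as one that shares suppliers across observables but not rankings. Finally, Proposition 5 does not cover a choice among all partitions into $K$ categories.

## Appendix A. Standard facts

Define the loss and its minimal expectation by
$$\ell(y,a)=\max_{a'}u(y,a')-u(y,a),\qquad H(p)=\min_a\sum_yp(y)\ell(y,a).$$
The function $H$ is concave, nonnegative, and zero at point masses. The regret of a rule is its expected loss minus that of $f^\star_P$, whose conditional loss at $x$ is $H(P(\cdot\mid x))$.

By the minimax theorem, some lottery over actions has expected loss at most $\max_pH(p)$ at every outcome. Conversely, nature can draw $y$ from a maximizer of $H$ and make the environment a point mass at that outcome. Hence
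$$r=\max_pH(p).$$

Every procedure with values in $\mathcal F$ has $W\ge M(\mathcal F)$. If $\hat f$ is an empirical maximizer in $\mathcal F$, then $\mathbb E\,E_\nu\hat f\ge\max_{f\in\mathcal F}E_Pf$. Therefore
$$V(\mathcal F)\le M(\mathcal F)+\Delta_t(\mathcal F). \tag{5}$$

We use the following consequence of Hoeffding's lemma [5, Lemma 2.2 and Section 2.5].

**Theorem 1.** *Suppose each of $G_1,\dots,G_L$ is a sum of at most $n$ independent random variables with values in $[0,c]$. The $G_i$ need not be independent of each other. Then*
$$\mathbb E\min_iG_i\ge\min_i\mathbb EG_i-c\sqrt{(n\ln L)/2}.$$

## Appendix B. Proofs

### B.1. Observation 1

Suppose $p=\sum_{i\le m}\mu_ip_i$ is a mixture of outcome distributions. Place the $p_i$ on the observables of the largest category, with probabilities $\mu_i$. This shows that $H(p)-\sum_i\mu_iH(p_i)\le M(\mathcal F_\kappa)$.

Label each outcome by a word in $\{1,\dots,m\}^J$, so that outcomes with the same word share a best action. Start from a maximizer of $H$ and reveal the word one letter at a time. Each letter lowers the expected value of $H$ by at most $M(\mathcal F_\kappa)$, and the final value is zero. □

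### B.2. Preliminaries

Fix $p^\circ$ with $H(p^\circ)=r$. Let $h_s$ be the expected value of $H$ at the empirical distribution of $s$ independent draws from $p^\circ$, and put $h_0=0$. The empirical distribution of $s+1$ draws is the average of its leave-one-out versions. By concavity,
$$0=h_1\le h_2\le\dots\le r.$$

An *urn environment* is specified by a marginal $\mu$ on $X$ and an urn size for each observable. All balls receive independent labels from $p^\circ$. Given the labels, $P$ draws $x$ from $\mu$, draws a ball uniformly from the urn of $x$, and reports its label as $y$. Regret averaged over the labels is a lower bound on worst-case regret.

**Lemma 1.** *In an urn environment, let $Q$ be a set of $m$ observables with equal positive probabilities and $s$ balls each. Suppose a procedure always takes a common action on $Q$. Its average regret, conditional on $x\in Q$, is at least*
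$$h_{ms}-h_s, \tag{6}$$
*even if it knows the labels. If it sees only the sample, then for each integer $s'\ge1$ this regret is also at least*
$$r-h_s-q\,(r-h_{s'})-r\,\frac{s'-1}{ms},\qquad\text{where } q=1-\Big(1-\frac{\mu(Q)}{ms}\Big)^t. \tag{7}$$

**Proof.** The average conditional loss of $f_P^\star$ is $h_s$. The conditional loss of a common action is its mean loss over the $ms$ balls. This is at least the value of $H$ at their empirical distribution, which gives (6).

For (7), condition on the identities of the sampled balls, which are independent of the labels. Suppose $n$ distinct balls of $Q$ were sampled. The label of an unsampled ball is independent of the chosen action, so its expected loss is at least $H(p^\circ)=r$. The total loss on the sampled balls is at least $n$ times the value of $H$ at their empirical distribution, so its expectation is at least $nh_n$. The expected mean loss is therefore at least
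$$r-\frac n{ms}(r-h_n).$$
If $n\ge s'$, then $r-h_n\le r-h_{s'}$. Otherwise the subtracted term is at most $r(s'-1)/(ms)$. Finally, $\mathbb En=qms$. □

Take $\mu$ uniform and all urns of size $s$, and apply (7) to each singleton with $s'=1$. This gives
$$R_t\ge r\Big(1-\frac t{Ns}\Big)-h_s\qquad\text{for all }s\ge1. \tag{8}$$

In a ranking problem, let $D_s(f)$ be the set of pairs $(x,y)$ such that $f(x)$ ranks $y$ among the first $s$ items. Then $E_Pf=\sum_sw_sP(D_s(f))$.

**Lemma 2.** *Consider a ranking problem and $K$ categories of size at most $m$.*

1. *$r=\sum_sw_s(1-s/d)$.*
2. *For every $f\in\mathbf F$ there is $\tilde f\in\mathcal F_\kappa$ with $D_s(f)\subseteq D_{ms}(\tilde f)$ for all $s$. Hence $M(\mathcal F_\kappa)\le\max_i\sum_{i\le s<mi}w_s$.*
3. *For every $P$ and $s$,*
$$\mathbb E\max_{f\in\mathcal F_\kappa}|\nu(D_s(f))-P(D_s(f))|\le\sqrt{sK/t}.$$
*Hence $\Delta_t(\mathcal F_\kappa)\le\sum_sw_s\min\{1,\sqrt{sK/t}\}$.*
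4. *Every empirical maximizer in $\mathcal F_\kappa$ maximizes $\nu(D_s(f))$ over $\mathcal F_\kappa$ for each $s$ with $w_s>0$.*

**Proof.** (1) Under the uniform distribution every ranking has the stated expected loss. A uniformly random ranking has that expected loss at every outcome.

(2) In each category, list the items that $f$ ranks first at some observable, then those it ranks second, and so on, skipping repetitions. An item in position $i$ moves to a position no later than $mi$.

(3) View $\nu$ and $P$ as probability vectors on pairs of a category and an item. Then $\mathbb E\|\nu-P\|_2^2\le1/t$, and $D_s(f)$ consists of $sK$ such pairs. Apply the Cauchy–Schwarz inequality.

(4) Sorting the items by sample frequency within each category maximizes all the $\nu(D_s(f))$ at once. □

### B.3. Proposition 1

Write $M=M(\mathcal F_\kappa)$. Spread all probability evenly over the largest category. By (6), $h_{ms}-h_s\le M$ for every $s$, and so
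$$h_{m^j}\le jM\qquad(j\ge0). \tag{9}$$
Inequality (1) follows from (8) with $s=m^{J-1}$. A procedure with values in $\mathcal F_\kappa$ has $W\ge\max\{M,R_t\}$, which gives the last assertion.

For (2), choose one observable from each category. Let $x$ be uniform on these, and let $y\sim p^\circ$ be independent of $x$. Let $n_k$ be the number of observations in category $k$. The terms $\max_au(y,a)$ cancel in expectation, so
$$\Delta_t(\mathcal F_\kappa)\ge\mathbb E\max_{f\in\mathcal F_\kappa}E_\nu f-\max_{f\in\mathcal F_\kappa}E_Pf
=r-\sum_k\mathbb E\Big[\frac{n_k}t\,h_{n_k}\Big]=r-\mathbb Eh_{1+B},$$
where $B$ is binomial with parameters $t-1$ and $1/K$. By Markov's inequality and $Km\ge N$,
$$\Pr(B\ge m^J)\le t/(Km^J)\le\lambda.$$
Together with (9), this gives $\mathbb Eh_{1+B}\le JM+\lambda r$. □

### B.4. Proposition 2

We first prove a finite-sample upper bound.

**Lemma 3.** *Let $J$ be any positive integer and $\lambda=t/(Km^J)$. If $\lambda m\ge1$, then*
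$$\rho(m,K,t)\le g_J(\lambda)\Big(1+\frac4{\sqrt{\lambda m}}\Big).$$

**Proof.** Take $z$ as in (3) and put $\omega=1-(1-z)e^{-z}\in(0,1]$. For large $d$, consider the ranking problem
$$u(y,\sigma)=\sum_{j=0}^{J-2}\mathbf 1\{\sigma(y)\le m^j\}+\omega\,\mathbf 1\{\sigma(y)\le m^{J-1}\}+\mathbf 1\{\sigma(y)\le t\}.$$
By Lemma 2(1), $r\to J+\omega$ as $d\to\infty$.

Fix $P$, and let $\hat f$ be the empirical maximizer. Put $U_j=D_{m^j}(f_P^\star)$, $U_{-1}=\emptyset$ and $\tau_j=P(U_j)$. Let $\tilde f$ be obtained from $f_P^\star$ by Lemma 2(2). For $1\le j\le J-1$, Lemma 2(4) gives
$$\nu(D_{m^j}(\hat f))\ge\nu(D_{m^j}(\tilde f))\ge\nu(U_{j-1}).$$
By Lemma 2(3), therefore,
$$\mathbb E\,P(D_{m^j}(\hat f))\ge\tau_{j-1}-\sqrt{m^jK/t}.$$
Since $m\ge2$, these error terms sum to at most $3.5/\sqrt{\lambda m}$. For $j=0$ we use $P(D_1(\hat f))\ge0=\tau_{-1}$.

By Lemma 2(4), $D_t(\hat f)$ contains every sampled pair. Hence
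$$\mathbb E\,P(D_t(\hat f))\ge\sum_{x,y}P(x,y)\big(1-e^{-tP(x,y)}\big).$$
The optimal payoff is at most $\sum_{j=0}^{J-2}\tau_j+\omega\tau_{J-1}+1$. Subtracting and telescoping, the expected regret is at most
$$1+\frac{3.5}{\sqrt{\lambda m}}+\Big[\tau_{J-2}+\omega(\tau_{J-1}-\tau_{J-2})-\sum_{x,y}P(x,y)\big(1-e^{-tP(x,y)}\big)\Big].$$

We bound the bracket pair by pair, writing $v=tP(x,y)$.

- A pair in $U_{J-2}$ contributes $ve^{-v}/t\le1/(et)$. There are at most $t/(\lambda m)$ such pairs.
- A pair in $U_{J-1}\setminus U_{J-2}$ contributes $v\big(e^{-v}-(1-z)e^{-z}\big)/t$. The numerator has derivative $(1-v)e^{-v}-(1-z)e^{-z}$, which is positive for $v<z$ and negative for $v>z$. So the contribution is at most $z^2e^{-z}/t$. There are at most $Nm^{J-1}=t/\lambda$ such pairs.
- Every other pair contributes at most zero.

Consequently
$$V(\mathcal F_\kappa)\le1+\frac{z^2e^{-z}}\lambda+\frac4{\sqrt{\lambda m}}.$$
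It remains to check that $1+z^2e^{-z}/\lambda=(J+\omega)g_J(\lambda)$. This is immediate if $z=1$. Otherwise $\lambda=z(J+1-e^{-z})$, and both sides equal $(J+\omega)/(J+1-e^{-z})$. Let $d\to\infty$. □

**Proof of Proposition 2.** It suffices to show that every subsequence has a further subsequence along which the claim holds.

Suppose first that $J\to\infty$, and put $j=\lceil\sqrt J\rceil$. Since $m^{-1/2}\le\lambda\le m^{1/2}$, we have $\lambda m^{-j}\to0$ and $\lambda m^j\to\infty$. Apply Proposition 1 with $J+j$ and Lemma 3 with $J-j$. Both bounds are asymptotic to $1/J$, as is $g_J(\lambda)$.

Now let $J$ be constant. Then $\lambda\le\sqrt m$, so $m\to\infty$. Also $\lambda m\to\infty$, because $\lambda m=t/K$ if $J=1$ and $\lambda m\ge\sqrt m$ otherwise. Lemma 3 gives the upper bound. If $\lambda\to0$, the lower bound is Proposition 1 with $J$. If $\lambda\to\infty$, it is Proposition 1 with $J+1$.

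It remains to prove the lower bound when $\lambda$ has a positive finite limit. Take any decision problem, scaled so that $r=1$, and any procedure with values in $\mathcal F_\kappa$. The error terms below depend on neither. Put $s_1=\lceil m^{J-1/3}\rceil\le m^J$ and
$$\beta=\max\big\{h_m-h_1,\ \dots,\ h_{m^J}-h_{m^{J-1}},\ 1-h_{s_1}\big\}.$$
These $J+1$ numbers sum to at least one, so $1/(J+1)\le\beta\le1$. Also $h_{m^{J-1}}\le(J-1)\beta$.

Put $\alpha=z/\lambda<1$ and $k=\lceil Km^{-1/3}\rceil=o(K)$. We build an urn environment in which $k$ *heavy* categories share probability $1-\alpha$ and the remaining *light* categories share probability $\alpha$. Within each group all observables are equally likely.

*Heavy categories.* If $\beta=h_{m^{j+1}}-h_{m^j}$ for some $j<J$, use urns of size $m^j$. By (6), conditional regret is at least $\beta$. Otherwise $\beta=1-h_{s_1}$, and we use urns of size $s_1$. Then $q\le t/(kms_1)\le\lambda m^{-1/3}$, and (7) with $s'=1$ gives conditional regret at least $\beta-o(1)$.

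*Light categories.* Use urns of size $m^{J-1}$. Each ball has probability $\alpha/((K-k)m^J)=(1+o(1))z/t$, so $q=1-e^{-z}+o(1)$. By (7) with $s'=s_1$, conditional regret is at least
$$1-(J-1)\beta-(1-e^{-z})\beta-o(1).$$

Combining the two groups,
$$W\ge\alpha+\beta\big[1-\alpha(J+1-e^{-z})\big]-o(1).$$
The bracket is nonnegative by the definition of $z$. Since $\beta\ge1/(J+1)$,
$$W\ge\frac{1+\alpha e^{-z}}{J+1}-o(1)=g_J(\lambda)-o(1).\qquad\square$$

**Proof of Corollary 1.** If $c$ is finite and not an integer, then $m\to\infty$ and $\lambda=m^{c-J+o(1)}$. Along a subsequence with $J$ constant, either $J=\lceil c\rceil$ and $\lambda\to0$, or $J=\lceil c\rceil-1$ and $\lambda\to\infty$. In both cases $g_J(\lambda)\to1/\lceil c\rceil$. If $c=\infty$, then $g_J(\lambda)\sim1/J$. □

### B.5. Proposition 3

Give weight $\beta$ to each of $s=1,m,\dots,m^{J-1}$. Spread the remaining weight $1-J\beta$ over finitely many higher powers of $m$, with at most $\beta$ on each. Take $d$ large enough that $r\to1$.

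Each interval $[i,mi)$ with $i\ge1$ contains exactly one power of $m$. Lemma 2 therefore gives
$$M(\mathcal F_\kappa)\le\beta,\qquad\Delta_t(\mathcal F_\kappa)\le1-J\beta+\sqrt{m^{J-1}K/t}=1-J\beta+o(1).$$
By (2), both bounds are attained in the limit. If $\beta=1/J$, then (5) gives $V(\mathcal F_\kappa)\le1/J+o(1)$, and (1) gives $R_t\ge1/J-o(1)$. □

### B.6. Proposition 4

Under (4), $\eta t\to0$ and $\eta\theta\to0$. We first show that no menu protects a category from defaults.

**Lemma 4.** *In Example 2, consider a category with any menu $B$. Give it probability $n/t$, all on one observable, where $d\le n\le t$. There is an outcome distribution for this observable under which the conditional expected regret of the frequentist procedure is at least*
$$(1-o(1))\,\theta\,(1-e^{-d/n})-\eta.$$
*This holds however the environment is completed on other categories, and the $o(1)$ depends only on $d$.*

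**Proof.** For each supplier $\zeta$ appearing in $B$, put
$$c(\zeta)=\max\{-\ln\sigma(1):(\sigma,\zeta)\in B\}.$$
Let $b=\lfloor\eta|Z|\rfloor$. Let $S$ consist of $b$ of these suppliers with the largest values of $c$, or of all of them if there are at most $b$. Put $\delta=d^{-1/4}$ and $\gamma=(1-2\delta)d/n$. The outcome is $(1,S,T)$, where $T$ contains each member of $S$ independently with probability $1-e^{-\gamma}$.

Ranking item 1 first and using a supplier outside $S$ pays zero. So every action with a supplier in $S$ has regret at least
$$\theta(1-e^{-\gamma})-\eta\ \ge\ (1-2\delta)\,\theta\,(1-e^{-d/n})-\eta.$$
Regret is never negative, so it suffices to show that such an action is chosen with probability $1-o(1)$. This is certain if $S$ contains every supplier in $B$. Suppose instead that $|S|=b$.

By Chebyshev's inequality, the category receives between $1$ and $(1+\delta)n$ observations with probability at least $1-d^{-1/2}$. Given such a count, the members of $S$ have no observed default independently, each with probability at least $e^{-(1-\delta)d}$. Since
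$$b\,e^{-(1-\delta)d}\sim e^{d^{3/4}-d^{1/2}}\to\infty,$$
some member $\zeta$ has no observed default with probability $1-o(1)$. An action in $B$ then has sample average $c(\zeta)+\eta$. This strictly exceeds the average of every action in $B$ whose supplier is outside $S$. □

**Proof of Proposition 4.** Up to a constant, $-\ln\sigma(i)$ is a ranking payoff with $w_s=\ln(1+1/s)$. Its no-data regret is $r_1=\ln(d!)/d\in[\ln d-1,\ln d]$. A uniformly random supplier adds expected loss at most $\eta(1+\theta)$, so $r=r_1+o(1)$.

*Upper bound in part 1.* In $\mathcal F_\kappa$, the ranking and the supplier are optimized separately. By (5) and Lemma 2, the ranking contributes regret at most
$$\ln m+\sum_{s<d}\frac1s\sqrt{sK/t}\ \le\ \ln m+2\sqrt{dK/t}.$$

Since $\eta t<1$, some supplier belongs to no sampled set $S$ and earns zero in the sample. A supplier with an observed default in a category earns a total of at most $\eta t-\theta<0$ there. Hence the supplier $\hat\zeta_k$ chosen in category $k$ has no observed default in it.

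Let $\pi_k(\zeta)$ be the probability that $x$ lies in category $k$ and $\zeta\in T$. A union bound gives $\Pr(\pi_k(\hat\zeta_k)>v)\le e^{d-tv}$, and so $\mathbb E\pi_k(\hat\zeta_k)\le(d+1)/t$. No choice of suppliers earns more than $\eta$ in expectation. Therefore
$$V(\mathcal F_\kappa)\le\ln m+2\sqrt{dK/t}+\eta+\frac{\theta K(d+1)}t.$$
For $K=\lceil K^*\rceil$ and $m=\lceil N/K\rceil$, this is $\ln m^*+1+o(1)$.

*Lower bound in part 1.* Take any categorization with menus, with $K$ categories. Put
$$\Lambda=\sqrt{\theta/\ln d},\qquad n=\Lambda d,\qquad k=\min\{K-1,\lfloor t/n\rfloor\},\qquad\xi=k/K^*.$$
Apply Lemma 4 to $k$ categories other than a largest one. Their total probability is $\alpha=kn/t=\xi\Lambda/\theta\le1$. Since $\Lambda\to\infty$ and $\theta/\Lambda\to\infty$, they contribute regret at least $(1-o(1))\alpha\theta/\Lambda=(1-o(1))\xi$.

Spread the remaining probability evenly over
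$$m'=\min\{\lceil N/K\rceil,\lceil e^2m^*\rceil\}$$
observables of the largest category. At these observables let $S=\emptyset$, and let the item be uniform on disjoint sets of size $s=\lfloor d/m'\rfloor$. Since $s\to\infty$, Stirling's formula shows that every common action has conditional regret at least
$$\frac{\ln((m's)!)}{m's}-\frac{\ln(s!)}s=\ln m'+o(1).$$
Moreover, $\alpha\ln m'\le\alpha\ln d=\xi/\Lambda$. Thus, uniformly over the frames,
$$V\ge\ln m'+(1-o(1))\xi-o(1).$$

If $k=\lfloor t/n\rfloor$, then $\xi\sim\Lambda\ln d$, and $V-\ln m^*\to\infty$. Otherwise $k=K-1$. Writing $c=K/K^*$, we obtain
$$V\ge\ln m^*+\min\{2,-\ln c\}+(1-o(1))c-o(1).$$
The function $\min\{2,-\ln c\}+c$ has its unique minimum, equal to $1$, at $c=1$. It tends to $2$ at zero and grows linearly at infinity. This proves the lower bound, and shows that coming within $o(1)$ of it requires $c\to1$.

*Part 2.* Apply Lemma 4 to $k=\lfloor t/d\rfloor$ categories, with $n=t/k\sim d$. The regret is at least $(1-e^{-1}-o(1))\theta$.

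*Part 3.* Restrict nature to outcomes with $S=\emptyset$, which leaves the ranking problem. There $h_s\le\ln s$. Apply (8) with $s=\lceil(t/N)\ln d\rceil$, noting that $t/N=\theta d/m^*\to\infty$. This gives
$$R_t\ge\ln d-2-\ln\frac{2\theta d\ln d}{m^*}\ge\ln m^*-2\ln\theta-3=(1-o(1))\ln m^*.$$
Finally, $N=(m^*/\theta)(t/d)\ge t/d$ for large $d$, so part 2 applies to $\mathbf F$. □

**Proof of Corollary 2.** Let $X=\{0,\dots,N-1\}$ and $K=\lceil K^*\rceil$, so that $N\le K^2$. Define
$$\kappa_1(x)=x\bmod K,\qquad\kappa_2(x)=(x+\lfloor x/K\rfloor)\bmod K.$$
Each has $K$ categories whose sizes differ by at most one, and together they determine $x$. Apply Proposition 4. □

### B.7. Proposition 5

Fix $\delta\in(0,1)$, and in this proof put $m=\lceil\delta N/K\rceil$. For each $\kappa$ on the list, cut its categories into blocks of $m$ observables. At most $K(m-1)\le\delta N$ observables are left over.

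Consider the urn environment with uniform marginal and urns of size $s$. Every rule in $\mathcal F_\kappa$ has expected loss at least
$$G_\kappa=\frac mN\sum_{\text{blocks }Q}H(p_Q),$$
where $p_Q$ is the empirical distribution of the $ms$ labels in $Q$. This is a sum of at most $N/m$ independent terms in $[0,mr/N]$, and $\mathbb EG_\kappa\ge(1-\delta)h_{ms}$. Eventually $mK/N\le2\delta$, so Theorem 1 gives
$$W\ge\mathbb E\min_\kappa G_\kappa-h_s\ge h_{ms}-h_s-r\big(\delta+\sqrt{C\delta}\big).$$
Sum this over $s=1,m,\dots,m^{J-2}$, and add (8) with $s=m^{J-1}$:
$$JW\ge r\Big(1-\frac t{Nm^{J-1}}-(J-1)\big(\delta+\sqrt{C\delta}\big)\Big).$$
For fixed $\delta$, the hypothesis on $t$ implies $t/(Nm^{J-1})\to0$. Now let $\delta\to0$. □
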